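# The Price of Finite Memory in Regularized Radial Basis Function Networks for Time Series Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fixed-size regularized *radial basis function network (RBFN)*, or sliding-window kernel ridge regression, predicts each sample from the $n$ samples before it. When the inputs are independent of the noise, the noise adds at most about $\sigma^2N/n$ to the mean-square (m.s.) prediction error, where $N$ is the effective number of weights. Exponential forgetting keeps this bound when the inputs depend on past outputs. We prove that the sliding window does not, even for stationary ergodic processes with white Gaussian noise. First, for every Matérn kernel of smoothness $\nu>1$ in every dimension $d\ge2$, no value of the regularization parameter attains the minimax rate. If $d-1>(1+\sqrt5)\nu$ and the regularization is held fixed, the m.s. error is unbounded in $n$ for a single $\beta$-mixing process with bounded inputs. Second, we determine the exact order of the loss over all kernels. If the regularized interpolation matrices have their spectra in $[\lambda,\kappa\lambda]$, the worst-case noise contribution is of order $\sigma^2N^{1+\alpha}/n$, where $\alpha=(2/\pi)\arcsin\frac{\kappa-1}{\kappa+1}$. The upper and lower bounds agree without logarithmic factors.**

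***Index Terms*—Consistency, finite memory, radial basis functions, recursive least squares, time-series prediction.**

## I. Introduction

The regularized RBFN, also known as kernel ridge regression or the Gaussian-process posterior mean, is a standard nonlinear predictor. Yee and Haykin [1] studied its one-step prediction error and gave it *finite memory* by retaining only the $n$ most recent samples. They offered this as a more explicit way to forget than the exponential weighting of the *recursive least-squares (RLS)* algorithm. The method is now called sliding-window kernel RLS [2]. Their consistency argument assumes a geometrically ergodic autoregression, whereas their algorithm is stated for a general pair of input/output processes. We ask what it achieves in that generality.

Under the independence assumptions of adaptive filter theory [3], both ways of forgetting incur an excess m.s. error of order $\sigma^2N/n$. Extensions to dependent data generally rely on mixing or related ergodicity conditions [4]–[7]. Without such conditions, self-normalized martingale inequalities [8]–[10] give only $\sigma^2N^2/n$ for the sliding window, up to logarithms. Whether the extra factor $N$ is needed in confidence intervals was asked in [11]. Lattimore [12] and Hu and Simchi-Levi [13] showed that it is, in the worst case over kernels.

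Those lower bounds concern one target at one time. They do not imply a large prediction error in the steady state, because a network that errs at an input it actually visits learns from the error. Indeed, growing and exponentially weighted least-squares predictors have cumulative errors that are linear in $N$ [8], [14]–[16]. For sliding windows, two warning signs are known: a commonly used bound on the drift bias is false [17], and finite-order Wiener predictors can have polynomially large gain even for a spectrum bounded above and below [18]. To the best of our knowledge, the steady-state question has remained open.

We answer it in two ways. Theorem 1 shows that the fixed-size network is polynomially suboptimal, and can be inconsistent, for standard radial kernels in a fixed dimension. Theorem 2 gives the exact worst-case order of its noise error over all kernels. That order moves continuously from $N/n$ to $N^2/n$ as the condition number grows.

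## II. Fixed-Size and Exponentially Weighted Networks

Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. We call a process *admissible* if

$$Y(i)=f(\boldsymbol Z(i))+B(i),\tag{1}$$

where, for some filtration $\{\mathcal F_i\}$, the input $\boldsymbol Z(i)$ is $\mathcal F_{i-1}$-measurable, the noise $B(i)$ is $\mathcal F_i$-measurable, and

$$\mathbb E[B(i)\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[B^2(i)\mid\mathcal F_{i-1}]\le\sigma^2 .$$

This covers nonlinear autoregressions and systems operating under feedback. Write $x(i)\triangleq K(\cdot,\boldsymbol Z(i))\in\mathcal H$.

The *fixed-size network* predicts $\tilde Y(i)=g(\boldsymbol Z(i))$, where $g\in\mathcal H$ minimizes

$$\sum_{j=i-n}^{i-1}\big(Y(j)-g(\boldsymbol Z(j))\big)^2+\lambda\|g\|^2 .\tag{2}$$

If $\boldsymbol G$ is the interpolation (Gram) matrix of the window and $\boldsymbol y$ its vector of targets, the network weights are $(\boldsymbol G+\lambda\boldsymbol I)^{-1}\boldsymbol y$. The minimum of (2) is $\lambda\boldsymbol y^\top(\boldsymbol G+\lambda\boldsymbol I)^{-1}\boldsymbol y$. The *excess prediction error* is

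$$\mathcal E_n(\lambda)\triangleq\frac1n\sum_{i=n+1}^{2n}\mathbb E\big[(\tilde Y(i)-f(\boldsymbol Z(i)))^2\big].\tag{3}$$

For a stationary process all terms are equal, and (3) is the error of the plug-in predictor studied in [1, Sec. III].

The *exponentially weighted network* instead sums over $1\le j<i$ in (2), with weights $\rho^{i-j}$, where $\rho=1-1/n$ and $n\ge2$. It is our benchmark. Suppose that $K(\boldsymbol Z(i),\boldsymbol Z(i))\le K_0$ and that $\log\det(\boldsymbol I+\boldsymbol G/\lambda)\le\mathcal I$ for any $n$ consecutive inputs. The following is a form of the standard argument of [8], [14]–[16].

*Proposition 1:* For every admissible process with $f\in\mathcal H$ and every multiple $T$ of $n$, the exponentially weighted network satisfies

$$\frac1T\sum_{i=1}^T\mathbb E\big[(\tilde Y(i)-f(\boldsymbol Z(i)))^2\big]\le\Big(1+\frac{K_0}\lambda\Big)\frac{2\lambda\|f\|^2+4\sigma^2\mathcal I}{n}.\tag{4}$$

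*Proof:* Let $Q_i$ be the minimum of the weighted criterion with sample $i$ included, let $Q_0=0$, and put

$$\ell_i=\Big\langle x(i),\Big(\lambda+\sum_{j<i}\rho^{i-j}x(j)\otimes x(j)\Big)^{-1}x(i)\Big\rangle\le K_0/\lambda .$$

The rank-one update formula gives $Q_i\ge\rho Q_{i-1}+(Y(i)-\tilde Y(i))^2/(1+\ell_i)$. Sum over $i$, and bound each $Q_i$ by the criterion at $g=f$:

$$\sum_{i\le T}\frac{(Y(i)-\tilde Y(i))^2}{1+\ell_i}\le Q_T+\frac1n\sum_{i<T}Q_i\le\sum_{i\le T}B^2(i)+\frac{2T}n\lambda\|f\|^2 .$$

Since $\ell_i$ and $\tilde Y(i)$ are $\mathcal F_{i-1}$-measurable,

$$\sum_{i\le T}\mathbb E\frac{(\tilde Y(i)-f(\boldsymbol Z(i)))^2}{1+\ell_i}\le\sigma^2\sum_{i\le T}\mathbb E\frac{\ell_i}{1+\ell_i}+\frac{2T}n\lambda\|f\|^2 .$$

Divide time into blocks of length $n$. Define $\ell_i^\circ$ like $\ell_i$, using only the earlier samples of the same block, with unit weights. As $\rho^n\ge1/4$, we have $\ell_i\le4\ell_i^\circ$, so $\ell_i/(1+\ell_i)\le4\log(1+\ell_i^\circ)$. These logarithms sum to at most $\mathcal I$ in each block. □

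The fixed-size network obeys a similar noise bound when the input process is independent of the noise, since its conditional variance at time $i$ is then at most $\sigma^2\ell_i^\circ$. The losses below therefore arise from the combination of feedback with a sliding window.

## III. Prediction Using Matérn Networks

In this section, the inputs lie in $[-1,1]^d$ and $K(\boldsymbol z,\boldsymbol z')=K(\boldsymbol z-\boldsymbol z')$ is a fixed radial kernel with $K(\boldsymbol 0)=1$. Its Fourier transform is assumed to lie between two positive multiples of $(1+\|\boldsymbol\omega\|^2)^{-\nu-d/2}$. The Matérn kernel of smoothness $\nu$, with any bandwidth, is the main example. The space $\mathcal H$ is then the Sobolev space of order $\nu+d/2$, with an equivalent norm [19, Ch. 10]. Put

$$M\triangleq\frac n{\max(\lambda,1)},\qquad\gamma_0\triangleq\frac d{2\nu+d},\qquad\gamma\triangleq\frac{d-1}{2\nu+d-1}+\frac{d-1}{2\nu+2d-2}.\tag{5}$$

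Let $1\le\lambda\le n$. Interpolation on a grid of about $M^{\gamma_0}$ points leaves a residual kernel of size $\mathcal O(M^{\gamma_0-1})$ [19, Ch. 11], so $\mathcal I=\mathcal O(M^{\gamma_0}\log(1+M))$; see also [20]. By (4), the error of the exponentially weighted network tends to zero for every fixed $\lambda$. With $\lambda=n^{\gamma_0/(1+\gamma_0)}$, it attains the classical minimax rate $n^{-1/(1+\gamma_0)}$ [21], up to a logarithm, on every admissible process with $\|f\|\le1$.

*Theorem 1:* Let $d\ge2$ and $\nu>1$. There are constants $c,M_0>0$, depending only on $K$, such that the fixed-size network has the following properties. Each process below is admissible, stationary, and ergodic, with inputs in $[-1,1]^d$ and i.i.d. $N(0,\sigma^2)$ noise.

1) For all $n$ and $\lambda>0$ with $M\ge M_0$, there is a process with $f=0$ for which

$$P\{\tilde Y^2(n+1)\ge c\,\sigma^2M^\gamma/n\}\ge c.\tag{6}$$

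2) There is $c'=c'(K,\sigma)>0$ such that, for all large $n$ and every $\lambda>0$, some process with $\|f\|\le1$ has

$$\mathcal E_n(\lambda)\ge c'\,n^{-1/(1+\gamma)}.\tag{7}$$

3) If $\{\lambda_n\}$ is any sequence for which $M^\gamma/n$ is unbounded, there is a single $\beta$-mixing process with $f=0$ for which

$$\limsup_{n\to\infty}\mathcal E_n(\lambda_n)=\infty.\tag{8}$$

*Proof:* See Appendix A. □

For every $d\ge2$,

$$\gamma-\gamma_0=\frac{d-1}{2\nu+2d-2}-\frac{2\nu}{(2\nu+d-1)(2\nu+d)}>0,$$

since the first fraction is at least $1/(2\nu+2)$ and the second is smaller than that. Thus (7) is always polynomially slower than the minimax rate. The ratio $\gamma/\gamma_0$ tends to $2(d-1)/d$ as $\nu\to\infty$. Hence no power below two can replace the square in the general $N^2/n$ bound, even within the Matérn family.

Furthermore, $\gamma>1$ exactly when $d-1>(1+\sqrt5)\nu$, and then (8) applies to every constant $\lambda$. This includes $\nu=3/2$ for $d\ge6$ and $\nu=5/2$ for $d\ge10$. In these cases, ordinary Gaussian-process regression with fixed hyperparameters has unbounded m.s. prediction error on a mixing process whose outputs are white noise.

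The construction places the inputs just above or just below a hyperplane, at two kinds of *sites*.

a) At a *storage* site, the input switches sides only if the first observations there were positive. Each such site biases the estimated slope across the hyperplane in the same direction. The effect is related to the dynamic panel bias of Nickell [22] and to the adaptive designs of [12], [13].

b) At a *probe* site, the input switches sides on each visit, so the false slope causes a prediction error. The old and new samples together contradict that slope. However, the old samples leave the window as the new ones arrive. The new samples alone can be fitted by a local adjustment, so the false slope survives to cause another error at the next probe site.

The total squared error per window is proportional to the product of the numbers of the two kinds of site. This explains the two terms of $\gamma$.

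The construction is matched to the window length. For a fixed process with $f\in\mathcal H$ and a fixed $\lambda$, the proof of Proposition 1 with $\rho=1$ shows that the average of $\mathcal E_m(\lambda)$ over $m\le n$ tends to zero. The upper limit in (8) therefore cannot be replaced by a limit.

## IV. The Exact Price at a Given Condition Number

We now allow any kernel, and we allow the regression function in (1) and (3) to vary with time as $f_i$. Fix $\kappa>1$ and $1\le N\le n$. We assume the following almost surely.

A.1) $K(\boldsymbol Z(i),\boldsymbol Z(i))\le N\lambda/n$ for all $i$.

A.2) The interpolation matrix of any $n+1$ consecutive inputs has norm at most $(\kappa-1)\lambda$.

By A.2), the regularized interpolation matrices have condition number at most $\kappa$. By A.1), the effective number of weights $\operatorname{tr}\boldsymbol G(\boldsymbol G+\lambda\boldsymbol I)^{-1}$ is at most $N$. It is at least $N/\kappa$ if A.1) holds with equality. Define

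$$\alpha\triangleq\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}\in(0,1).\tag{9}$$

*Theorem 2:* There are positive constants $C$, $c$, and $N_0$, depending only on $\kappa$, such that the following hold.

1) Every admissible process satisfying A.1) and A.2) has, for every $g\in\mathcal H$,

$$\mathcal E_n(\lambda)\le\frac{CN^\alpha}n\Big(\sigma^2N+\lambda\|g\|^2+\sum_{i=1}^{2n}\mathbb E\big[(f_i(\boldsymbol Z(i))-g(\boldsymbol Z(i)))^2\big]\Big).\tag{10}$$

2) Let $N_0\le N\le n$ and $\lambda>0$. For the linear kernel in a dimension at most $CN$, there is a stationary ergodic admissible process satisfying A.1) and A.2), with $f=0$ and i.i.d. $N(0,\sigma^2)$ noise, for which

$$\mathcal E_n(\lambda)\ge c\,\sigma^2N^{1+\alpha}/n.\tag{11}$$

*Proof:* See Appendix B. □

The upper bound needs no stationarity or mixing, and only two moments of the noise. Its last term accounts for both drift and misspecification. The lower bound is attained by the ordinary regularized sliding-window RLS filter.

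At a fixed $\kappa$, the noise error thus vanishes uniformly over the class if and only if

$$N=o\big(n^{1/(1+\alpha)}\big).$$

For example, $\kappa=3$ gives $\alpha=1/3$ and the threshold $n^{3/4}$. Exponential forgetting needs only $N=o(n)$, by (4) with $\mathcal I\le N$. As $\kappa\to1$, which is the heavily regularized regime in which [1] recovers the Nadaraya–Watson estimate, the exponent $\alpha$ tends to zero. As $\kappa\to\infty$, which is the interpolation regime, it tends to one.

## V. Conclusion

We have shown that the two usual ways of limiting the memory of a regularized network are not equivalent once the inputs depend on past outputs. Exponential forgetting keeps the error rate of independent data. A sliding window can lose a power of the effective dimension, given exactly by (9), and it can be inconsistent with common radial kernels.

The examples are input/output processes with feedback. They lie outside the geometrically ergodic autoregressions of [1, Sec. III], and they describe worst cases rather than typical signals. For Matérn kernels, we have not determined the exact exponent between $\gamma$ and $2\gamma_0$, nor treated $d=1$ or $\nu\le1$.

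## Appendix A: Proof of Theorem 1

Put $p=d-1$. We use two small parameters $\varepsilon,\eta\in(0,1/8]$, which are fixed at the end of the proof of Lemma 2. Until then, the constants $c$ and $C$ depend only on $K$.

Since $\nu>1$, the kernel is twice continuously differentiable. Its Fourier representation gives $b\triangleq-\partial_1^2K(\boldsymbol 0)>0$ and $|\partial_1^2K|\le b$. Choose $a\in(0,1]$ such that $-\partial_1^2K\ge b/2$ on $[-2a,2a]^d$.

*Sites:* Let

$$L_1=\lfloor\varepsilon M^{p/(2\nu+p)}\rfloor,\qquad L_2=\lfloor\varepsilon M^{p/(2\nu+2p)}\rfloor,\qquad\delta_1^2=\frac{\eta\lambda}n,\qquad\delta_2^2=\frac{\eta\lambda L_2}n.\tag{12}$$

For a small constant $c_0\le a$, put $h_l=c_0L_l^{-1/p}$, $l=1,2$. In $[-a,a]^p$, choose $L_1$ storage sites at mutual distances at least $h_1$ and $L_2$ probe sites at mutual distances at least $h_2$. Keep the two families at distance at least $c_0$. For a site $j$ at position $\boldsymbol\xi_j$, let $h_{(j)}$ and $\delta_{(j)}$ be the values for its family, and put

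$$\boldsymbol z_j^\pm=(\pm\delta_{(j)},\boldsymbol\xi_j).$$

Because $\lambda/n\le1/M$ and $2\nu+p>2$, we have $\delta_l\le h_l/4$ for large $M$.

The space $\mathcal H$ is the orthogonal sum of its even and odd subspaces with respect to the first coordinate. Write $K(\cdot,\boldsymbol z_j^\pm)=u_j\pm o_j$ accordingly. Then

$$\langle o_j,o_q\rangle=-\frac14\int_{-\delta_{(j)}}^{\delta_{(j)}}\int_{-\delta_{(q)}}^{\delta_{(q)}}\partial_1^2K(t-t',\boldsymbol\xi_j-\boldsymbol\xi_q)\,dt'\,dt,$$

and hence

$$\tfrac b2\,\delta_{(j)}\delta_{(q)}\le\langle o_j,o_q\rangle\le b\,\delta_{(j)}\delta_{(q)}.\tag{13}$$

*Schedule:* Let $Y(i)=B(i)$ be i.i.d. $N(0,\sigma^2)$. Each period of length $n$ visits every site once, in a fixed order, with the storage sites first. A storage visit lasts $2r$ steps, where $r=\lfloor n/(4L_1)\rfloor$. The remaining steps, at least $n/2$ in number, are divided as evenly as possible among the probe sites, in the same way in each period. Let $m_j$ be the length of a visit to site $j$. Then $m_j\ge n/(4L_1)$ at storage sites, and $n/(4L_2)\le m_j\le n/L_2$ at probe sites.

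During a visit to site $j$, the input is $\boldsymbol z_j^{s(i)}$, with the sign $s(i)$ chosen as follows.

- At a storage site, let $A_j$ and $A_j'$ be the sums of the outputs over the two halves of the visit. The sign is $+$ in the first half. In the second half, it is $-$ if $A_j>0$ and $+$ otherwise.
- At a probe site, the sign is $+$ in even periods and $-$ in odd periods.

This process is admissible. Call a time $i$ *active* if it belongs to a visit to a probe site $q$ and at most $m_q/2$ steps of that visit precede it. Each period has at least $n/4$ active times.

Fix an active time $i$. Its window contains exactly $m_j$ samples from each site $j$. The samples of each storage site form one complete visit, and the sign is constant on each probe site other than $q$.

Let $\boldsymbol E$ be the $n\times n$ Gram matrix of the even parts of the features in the window. Let $\boldsymbol P$ be the orthogonal projection onto the vectors that are constant on each site. Put $\boldsymbol R=\lambda(\boldsymbol E+\lambda\boldsymbol I)^{-1}$. These three matrices are deterministic, and $\boldsymbol E=\boldsymbol{PEP}$ implies

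$$\boldsymbol R=(\boldsymbol I-\boldsymbol P)+\boldsymbol{PRP},\qquad \boldsymbol0\preceq\boldsymbol R\preceq\boldsymbol I.\tag{14}$$

Finally, let $O$ map an odd function in $\mathcal H$ to its vector of values at the inputs in the window.

*Lemma 1:* If $\boldsymbol v\in\mathbb R^n$ takes the constant value $v_j$ on each site $j$, then

$$\boldsymbol v^\top\boldsymbol{Rv}\le C\varepsilon\Big(\sum_{\rm storage}m_jv_j^2+\frac1{L_2}\sum_{\rm probe}m_jv_j^2\Big).\tag{15}$$

Moreover, for every realization,

$$\|O^*\boldsymbol{PRP}O\|\le C\varepsilon\eta\lambda,\qquad\|O^*\boldsymbol RO\|\le C\eta\lambda.\tag{16}$$

*Proof:* Take a smooth radial function $\varphi$ that equals one on the ball of radius $1/4$ and is supported inside the ball of radius $1/2$. The even function

$$g(\boldsymbol z)=\sum_jv_j\,\varphi\big((\boldsymbol z-(0,\boldsymbol\xi_j))/h_{(j)}\big)$$

takes the value $v_j$ at $\boldsymbol z_j^\pm$, and its summands have disjoint supports. For each integer $t\ge0$, the part belonging to family $l$ therefore has squared Sobolev norm of order $t$ at most $C_th_l^{d-2t}\sum v_j^2$. Hölder's inequality on the Fourier side extends this to $t=\nu+d/2$. By the formula for the minimum of (2),

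$$\boldsymbol v^\top\boldsymbol{Rv}\le\lambda\|g\|^2\le C\lambda\sum_jh_{(j)}^{-2\nu}v_j^2 .$$

In family $l$, we have $\lambda h_l^{-2\nu}/m_j\le CL_l^{1+2\nu/p}/M$. By (12), this is at most $C\varepsilon$ for $l=1$ and at most $C\varepsilon/L_2$ for $l=2$. This proves (15).

Apply (15) to $\boldsymbol v=\boldsymbol POg$, and sum over an orthonormal basis of odd functions $g$. With (13), this gives

$$\operatorname{tr}(O^*\boldsymbol{PRP}O)\le C\varepsilon(n\delta_1^2+n\delta_2^2/L_2)\le C\varepsilon\eta\lambda .$$

Only the storage sites and the site $q$ contribute to $(\boldsymbol I-\boldsymbol P)O$. Hence

$$\operatorname{tr}(O^*(\boldsymbol I-\boldsymbol P)O)\le b(n\delta_1^2+m_q\delta_2^2)\le C\eta\lambda .$$

Now use (14). □

*Lemma 2:* For suitable $\varepsilon$ and $\eta$ depending only on $K$, and for all large $M$, every active time $i$ satisfies

$$P\{\tilde Y^2(i)\ge c\,\sigma^2M^\gamma/n\}\ge c .$$

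*Proof:* Let $\boldsymbol y$ be the vector of outputs in the window. For a given odd part $g_o$, minimizing (2) over the even part leaves the criterion

$$(\boldsymbol y-Og_o)^\top\boldsymbol R(\boldsymbol y-Og_o)+\lambda\|g_o\|^2 .$$

The fitted values of the even part are $(\boldsymbol I-\boldsymbol R)(\boldsymbol y-Og_o)$. Let $\boldsymbol v$ equal $1/m_q$ on site $q$ and zero elsewhere. Since the even part is constant on that site,

$$\tilde Y(i)=\boldsymbol v^\top(\boldsymbol I-\boldsymbol R)\boldsymbol y+\langle\zeta,g_o\rangle,\tag{17}$$

where

$$g_o=(\lambda+O^*\boldsymbol RO)^{-1}S,\qquad S=O^*\boldsymbol{Ry},\qquad\zeta=s(i)o_q-O^*\boldsymbol v+O^*\boldsymbol{Rv}.$$

Suppose that $t\le m_q/2$ steps of the current visit have elapsed. The window then holds $t$ samples of sign $s(i)$ and $m_q-t$ samples of the opposite sign at site $q$. Thus $s(i)o_q-O^*\boldsymbol v=\tau s(i)o_q$, with $\tau=2(1-t/m_q)\in[1,2]$. By Lemma 1,

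$$\|\zeta-\tau s(i)o_q\|\le\|O^*\boldsymbol RO\|^{1/2}(\boldsymbol v^\top\boldsymbol{Rv})^{1/2}\le C\sqrt\varepsilon\,\delta_2,\qquad\|\lambda g_o-S\|\le C\eta\|S\|.\tag{18}$$

Use (14) to write $S=S_1+S_2+S_3$. Here $S_1$ and $S_2$ are the contributions of the storage sites and of site $q$ to $O^*(\boldsymbol I-\boldsymbol P)\boldsymbol y$, and $S_3=O^*\boldsymbol{PRPy}$. The sign rule gives

$$S_1=\sum_{\rm storage}1\{A_j>0\}(A_j-A_j')\,o_j .$$

Each scalar coefficient has mean $\sigma\sqrt{r/(2\pi)}$ and second moment at most $2r\sigma^2$. Put $\Sigma=\sigma\sqrt{\eta\lambda L_1}$, and let $\|\cdot\|_2$ denote the root-mean-square norm. Since $n/8\le rL_1\le n/4$, (13) yields

$$\mathbb E\langle o_q,S_1\rangle\ge c\,\delta_2\Sigma,\qquad\|S_1\|_2\le C\Sigma.\tag{19}$$

The signs at site $q$ are deterministic, and $\mathbb E\|\boldsymbol{Py}\|^2=\sigma^2(L_1+L_2)\le2\sigma^2L_1$. Using (16) for $S_3$, we obtain

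$$\|S_2\|_2\le\sigma\sqrt{bm_q}\,\delta_2\le C\Sigma/\sqrt{L_1},\qquad\|S_3\|_2\le C\sqrt\varepsilon\,\Sigma.\tag{20}$$

Let $\Delta=\delta_2\Sigma/\lambda=\sigma\eta\sqrt{L_1L_2/n}$. Combining (18)–(20) gives

$$\big\|s(i)\langle\zeta,g_o\rangle-\tau\langle o_q,S_1\rangle/\lambda\big\|_2\le C\big(\eta+\sqrt\varepsilon+L_1^{-1/2}\big)\Delta .$$

The first term of (17) has deterministic coefficients. It has mean zero and variance at most $\sigma^2/m_q\le4\sigma^2L_2/n$.

Now fix $\varepsilon$ and $\eta$ small enough, and then take $M$ large. We obtain

$$\mathbb E[s(i)\tilde Y(i)]\ge c\Delta,\qquad\mathbb E[\tilde Y^2(i)]\le C\Delta^2 .$$

The Paley–Zygmund inequality for $|\tilde Y(i)|$ gives $P\{|\tilde Y(i)|\ge c\Delta/2\}\ge c^2/(4C)$. Finally, $L_1L_2\ge\varepsilon^2M^\gamma/4$. □

*Main Proof:* We treat the three assertions in turn.

1) Run the schedule on all of $\mathbb Z$, shifted by an independent phase that is uniform modulo $2n$. Include the phase in every $\mathcal F_i$. The resulting process is a factor of the product of an i.i.d. shift and a cyclic rotation, so it is stationary and ergodic. A given time is active with probability at least $1/4$, and Lemma 2 gives (6).

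2) If $M\ge n^{1/(1+\gamma)}$, then (7) follows from (6). Otherwise, $\lambda/n>n^{-1/(1+\gamma)}$. Fix two distinct points $\boldsymbol z_0,\boldsymbol z_1$ and a function $f$ of unit norm with $f(\boldsymbol z_0)=0<f(\boldsymbol z_1)$. Let the inputs be i.i.d. and independent of the noise, equal to $\boldsymbol z_1$ with probability $\pi_1=\min(1/2,\lambda/n)$ and to $\boldsymbol z_0$ otherwise.

Suppose that the window contains $m$ copies of $\boldsymbol z_1$. By the rank-one update formula, the conditional mean of the prediction at $\boldsymbol z_1$ is $f(\boldsymbol z_1)\,mv/(\lambda+mv)$ for some $v\in[0,1]$. The bias there is thus at least $f(\boldsymbol z_1)\lambda/(\lambda+m)$ in magnitude. Since $\mathbb Em\le\lambda$, Jensen's inequality gives $\mathcal E_n(\lambda)\ge\pi_1f^2(\boldsymbol z_1)/4$. This proves (7).

3) Choose $n_1<n_2<\cdots$ such that $M\ge M_0$ and $M^\gamma/n\ge4^l$ at $n=n_l$. An *episode* of type $l\ge1$ consists of two consecutive periods of the schedule for $(n_l,\lambda_{n_l})$. An episode of type zero is a single step at the origin. Concatenate episodes whose types are i.i.d. and independent of the noise, giving type $l$ a probability proportional to $2^{-l}$ divided by its length.

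The mean episode length is finite, so this renewal process has a stationary version. That version spends the fraction $2^{-l-1}$ of its time in episodes of type $l$. At least one eighth of the times in such an episode are active and have their windows inside the episode. Lemma 2 therefore gives $\mathcal E_{n_l}(\lambda_{n_l})\ge c\,\sigma^22^l$.

The current type, the position within the episode, and the outputs so far in the episode form a stationary Markov chain. It regenerates after every episode, and episodes can have length one. It is therefore Harris recurrent and aperiodic, and every such stationary chain is $\beta$-mixing [23, Sec. 3]. The pair $(\boldsymbol Z(i),Y(i))$ is a function of the state, so it is also $\beta$-mixing. □

## Appendix B: Proof of Theorem 2

By rescaling, assume that $\lambda=1$. Put $k=(\kappa-1)/(\kappa+1)$ and $\theta=\arcsin k$, so that $\alpha=2\theta/\pi$. Constants depend only on $\kappa$. The Frobenius and trace norms are denoted by $\|\cdot\|_F$ and $\|\cdot\|_1$.

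Three lemmas are needed. The first combines a Carleman-type resolvent bound with a Phragmén–Lindelöf argument, as in the classical theory of Volterra operators [24].

*Lemma 3:* Let $\Phi$ be an $L\times L$ triangular matrix with unit diagonal, whose numerical range lies in the sector $\mathcal S=\{z:|\arg z|\le\theta\}\cup\{0\}$. Suppose that $\Phi=I+X_1+X_2$, where $\|X_1\|_F^2+\|X_2\|_1\le Q$ and $Q\ge1$. Then $\|\Phi\|\le CQ^\alpha$.

*Proof:* For $|w|\le1$, the matrix $A=I-w(\Phi-I)$ has determinant one. Also, $|\operatorname{tr}X_1|=|\operatorname{tr}X_2|\le\|X_2\|_1$. The singular values $\sigma_j$ of $A$ therefore satisfy

$$\sum_j(\sigma_j-1-\log\sigma_j)=\|A\|_1-L\le\tfrac12\big(\|I-wX_1\|_F^2-L\big)+\|X_2\|_1\le2Q .$$

Every term on the left is nonnegative, so $\|A^{-1}\|\le e^{1+2Q}\le e^{3Q}$.

The resolvent

$$\mathcal R(z)=(\Phi^{-1}-z)^{-1}=z^{-1}\big[(I-z\Phi)^{-1}-I\big]$$

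is analytic for $z\ne1$. On $|z|=1/2$, take $w=z/(1-z)$, so that $I-z\Phi=(1-z)A$. This gives $\|\mathcal R(z)\|\le6e^{3Q}\le e^{5Q}$. By the maximum principle, the same bound holds for $|z|\le1/2$.

The numerical range of $\Phi^{-1}$ also lies in $\mathcal S$, so $\|\mathcal R(z)\|\le1/\operatorname{dist}(z,\mathcal S)$. For $0<\epsilon\le1/8$, consider the domain

$$\{z:\ |\arg(z+\epsilon)|<\theta,\ |z+\epsilon|<1/4\}.$$

On its straight sides, $\|\mathcal R\|\le1/(\epsilon\sin\theta)$. The map $z\mapsto(4(z+\epsilon))^{1/\alpha}$ takes the domain onto a half-disk. The harmonic measure of the circular side, seen from $z=0$, is therefore $(4/\pi)\arctan\big((4\epsilon)^{1/\alpha}\big)$. The two-constants theorem yields

$$\|\Phi\|=\|\mathcal R(0)\|\le(\epsilon\sin\theta)^{-1}\exp\big(10Q(4\epsilon)^{1/\alpha}\big).$$

Take $\epsilon=Q^{-\alpha}/8$. □

*Lemma 4:* Fix inputs satisfying A.1) and A.2). Let $J$ be an interval of $L\le n$ times, let $W$ be the $n$ times preceding it, and put $N_J=NL/n$. For any real targets $y(i)$ and any $g\in\mathcal H$, the errors $e(i)=y(i)-\tilde y(i)$ of the fixed-size network satisfy

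$$\sum_{i\in J}e^2(i)\le C(1+N_J)^\alpha\Big(\sum_{i\in W\cup J}\big(y(i)-\langle g,x(i)\rangle\big)^2+\|g\|^2\Big).\tag{21}$$

*Proof:* Write the targets on $W$ and $J$ as $a_1,\ldots,a_n$ and $b_1,\ldots,b_L$. Let $F=I+G$ be the regularized interpolation matrix of $W\cup J$, and regard it as a covariance matrix for $(a,b)$. The error $e_t$ at the $t$th time of $J$ is the residual of the linear prediction of $b_t$ from $a_{\ge t}$ and $b_{<t}$. Its variance $s_t$ lies in $[1,1+N/n]$.

Whiten $a$ by Gram–Schmidt in decreasing order of index, and whiten $b$ in increasing order. This gives vectors $\hat a$ and $\hat b$ and preserves the spans of $a_{\ge t}$ and $b_{\le t}$. Let $\Gamma$ be the $L\times n$ cross-covariance of $\hat b$ and $\hat a$. Let $\Gamma_t$ be its corner with rows $\le t$ and columns $\ge t$.

The coordinates $a_{\ge t},b_{\le t}$ are $n+1$ consecutive samples, so their covariance has its spectrum in $[1,\kappa]$. Let $u$ and $v$ be coefficient vectors of unit variance, supported on these two groups. Since $\|u+v\|=\|u-v\|$,

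$$1+u^\top Fv\le\kappa(1-u^\top Fv).$$

Thus $\|\Gamma_t\|\le k$, which is Wielandt's inequality.

Arveson's distance formula [25] states that the entries of a matrix strictly below the diagonal can be changed so that its norm equals the largest norm of these corners. Make this change, so that $\|\Gamma\|\le k$, and set

$$\hat F=\begin{bmatrix}I&\Gamma^\top\\ \Gamma&I\end{bmatrix}\succeq(1-k)I,\qquad\Lambda=\begin{bmatrix}I&0\\2\Gamma&I\end{bmatrix}.$$

Write $e_t/\sqrt{s_t}=\phi_t^\top(\hat a,\hat b)$, with $\phi_t=(\phi_t^a,\phi_t^b)$. The vector $\phi_t$ depends only on $\Gamma_t$, which has not changed. It has three properties.

- It is supported on the coordinates $a_{\ge t},b_{\le t}$.
- $\hat F\phi_t$ vanishes on the coordinates $a_{\ge t},b_{<t}$.
- $\phi_t^\top\hat F\phi_t=1$.

Let $T$ have rows $\phi_t^\top$, and put $\Phi=T\Lambda T^\top$. Then

$$\Phi_{tt'}=\phi_t^b\cdot(\hat F\phi_{t'})^b+(\hat F\phi_t)^a\cdot\phi_{t'}^a .$$

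Both terms vanish for $t<t'$, and $\Phi_{tt}=1$. Hence $\Phi$ is triangular with unit diagonal. For every complex vector $u=(u^a,u^b)$,

$$\big|u^*\Lambda u-\|u\|^2\big|=2|(u^b)^*\Gamma u^a|\le k\|u\|^2 .$$

It follows that the numerical range of $\Phi$ lies in $\mathcal S$ and that $(1-k)\|T\|^2\le\|\Phi\|$.

It remains to verify the decomposition required in Lemma 3. Let $\iota_t$ be the unit vector of the coordinate $\hat b_t$. Then $\phi_t=d_t(\iota_t-w_t)$, where $w_t$ contains the coefficients of the linear predictor of $\hat b_t$, and

$$d_t^2=\operatorname{var}(b_t\mid b_{<t})/s_t\in[1,1+N/n],\qquad w_t^\top\hat Fw_t=1-d_t^{-2}.$$

Consequently,

$$\|\phi_t-\iota_t\|^2\le(d_t-1)^2+\frac{d_t^2-1}{1-k}\le\frac{CN}n .$$

Thus $T=T_0+T_1$, with $T_0=[\,0\ \ I\,]$ and $\|T_1\|_F^2\le CN_J$. Since $T_0\Lambda T_0^\top=I$ and $\|\Lambda\|\le3$, Lemma 3 applies with

$$X_1=T_0\Lambda T_1^\top+T_1\Lambda T_0^\top,\qquad X_2=T_1\Lambda T_1^\top,\qquad Q=C(1+N_J).$$

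As $s_t\le2$, we conclude that

$$\sum_te_t^2\le2\|T\|^2\big(\|\hat a\|^2+\|\hat b\|^2\big)\le C(1+N_J)^\alpha\big(a^\top F_{WW}^{-1}a+b^\top F_{JJ}^{-1}b\big).$$

The last two quadratic forms are the minima of the regularized criterion on $W$ and on $J$. Evaluating each criterion at $g$ proves (21). □

The third lemma uses a classical eigenvector of the generalized Hilbert matrix; see [26].

*Lemma 5:* For $1\le i,j\le m$, let

$$H_{ij}=\frac k{\pi(i+j+1/2)},\qquad h_j=\frac k{\pi(j+1/2)} .$$

Then $h^\top(I-H^2)^{-1}\mathbf 1\ge c\,m^{\alpha/2}$ for all large $m$.

*Proof:* The numbers $1/(\pi(j+1/2))$, $j\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm i\omega/2}$ on $(0,2\pi)$. Hence

$$\Big[\frac1{\pi(j-l+1/2)}\Big]_{l,j\in\mathbb Z}\quad\text{is an orthogonal matrix.}\tag{22}$$

Extend $H$ by the same formula to a matrix $\bar H$ indexed by $0,\ldots,m$. By (22), $\|\bar H\|\le k$.

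Let $\beta=\alpha/2$, so that $\sin\pi\beta=k$. Define $\psi_j=\Gamma(j+1-\beta)/j!$, where $\Gamma(\cdot)$ now denotes the gamma function. We have $\sum_j\psi_jt^j=\Gamma(1-\beta)(1-t)^{\beta-1}$. Multiplying by $t^{i-\beta}$ and integrating over $(0,1)$ gives

$$\frac k\pi\sum_{j\ge0}\frac{\psi_j}{i+j+1-\beta}=\psi_i .$$

Now $1-\beta>1/2$, $\psi_0\ge1$, and $\psi_j\le j^{-\beta}$ for $j\ge1$. Truncating the sum at $m$ therefore gives $(I-\bar H)\psi\le(m^{-\beta}/\beta)\mathbf 1$ entrywise. Since $(I-\bar H)^{-1}$ has nonnegative entries, block elimination yields

$$\beta m^\beta\le\big[(I-\bar H)^{-1}\mathbf 1\big]_0=\big[(I-\bar H)^{-1}\big]_{00}\big(1+h^\top(I-H)^{-1}\mathbf 1\big).$$

The first factor on the right is at most $1/(1-k)$. Hence $h^\top(I-H)^{-1}\mathbf 1\ge c\,m^\beta$ for large $m$.

Put $\chi=(I-H^2)^{-1}\mathbf 1$, so that $(I-H)^{-1}\mathbf 1=\chi+H\chi$. Since $\chi\ge H^2\chi$ and $H_{1j}\ge\frac35h_j$,

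$$h^\top\chi\ge h_1\chi_1\ge\tfrac35h_1\,h^\top H\chi .$$

Thus $h^\top\chi$ is at least a constant fraction of $h^\top(\chi+H\chi)$. □

*Main Proof:*

1) The predictor is linear in its targets. Lemma 4, applied with $J=\{n+1,\ldots,2n\}$ and $y(i)=f_i(\boldsymbol Z(i))$, gives the terms of (10) that involve $g$. The noise contributes $\langle x(i),V_i^{-1}S_i\rangle$ to the prediction, where

$$V_i=I+\sum_{j=i-n}^{i-1}x(j)\otimes x(j),\qquad S_i=\sum_{j=i-n}^{i-1}B(j)x(j).$$

For every interval $J\subset\{n+1,\ldots,2n\}$ and every $S\in\mathcal H$,

$$\sum_{i\in J}\langle x(i),V_i^{-1}S\rangle^2\le CN_J^\alpha\|S\|^2 .\tag{23}$$

For $N_J\ge1$, this is Lemma 4 with $y(i)=\langle S,x(i)\rangle$ and $g=S$, because then $e(i)=\langle x(i),V_i^{-1}S\rangle$. For $N_J<1$, A.1) bounds the left side by $N_J\|S\|^2$. The inequality holds for every realization, so $S$ may be random.

For $0\le\tau<n$, write

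$$S_{n+1+\tau}=S_{n+1}+\sum_{0\le u<\tau}D_u,\qquad D_u=B(n+1+u)x(n+1+u)-B(1+u)x(1+u).$$

Orthogonality of martingale differences gives $\mathbb E\|S_{n+1}\|^2\le\sigma^2N$. For any interval $\mathcal J$, it also gives $\mathbb E\|\sum_{u\in\mathcal J}D_u\|^2\le4\sigma^2N|\mathcal J|/n$. By (23), the term $S_{n+1}$ contributes a sequence whose expected sum of squares is at most $C\sigma^2N^{1+\alpha}$.

The binary expansion of $\tau$ splits $[0,\tau)$ into dyadic intervals. The interval $[2m2^l,(2m+1)2^l)$ occurs exactly when $\tau$ lies in the next interval of the same length. At each level $l$, apply (23) on each of these next intervals, truncated to $[0,n)$ and shifted by $n+1$. Level $l$ then contributes a sequence whose expected sum of squares is at most

$$C(2^lN/n)^\alpha\sigma^2N .$$

By Minkowski's inequality,

$$\Big(\mathbb E\sum_{i=n+1}^{2n}\langle x(i),V_i^{-1}S_i\rangle^2\Big)^{1/2}\le C\sigma N^{(1+\alpha)/2}\Big(1+\sum_{2^l<n}(2^l/n)^{\alpha/2}\Big)\le C\sigma N^{(1+\alpha)/2}.$$

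This proves (10).

2) Put $g_0=(\kappa-1)/2$, so that $k=g_0/(1+g_0)$. Let

$$r=\lceil ng_0/N\rceil,\qquad L=\lfloor n/r\rfloor .$$

For $N_0\le N\le n$, we have $r\le Cn/N$ and $cN\le L\le CN$. Let $U$ be the section of (22) with indices $1,\ldots,L$, so that $\|U\|\le1$.

Let $\boldsymbol a_1,\ldots,\boldsymbol a_L$ be the first $L$ coordinate vectors of $\mathbb R^{2L}$. Given signs $s_1,\ldots,s_L$, let $\boldsymbol b_1,\ldots,\boldsymbol b_L$ be the rows of

$$\big[\,U\operatorname{diag}(s_j)\quad(I-UU^\top)^{1/2}\,\big].$$

They are orthonormal, and $\langle\boldsymbol b_l,s_j\boldsymbol a_j\rangle=U_{lj}$.

Let the outputs be i.i.d. $N(0,\sigma^2)$. In each period of length $3n$, choose the inputs as follows.

- From time $1$, present $\sqrt{g_0/r}\,\boldsymbol a_j$ for a run of $r$ steps, for $j=1,\ldots,L$ in turn. Let $s_j$ be the sign of the sum of the outputs in run $j$.
- From time $n+1$, present $\sqrt{g_0/r}\,\boldsymbol b_l$ in the same way, for $l=1,\ldots,L$.
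- At all other times, present the zero vector.

The process is admissible. A.1) holds because $g_0/r\le N/n$. A.2) holds because each orthonormal family contributes at most $g_0$ to the norm. An independent uniform phase makes the process stationary and ergodic, as in Appendix A.

Let $m=\lfloor L/4\rfloor$, and consider a time $i$ in the run of $\boldsymbol b_l$, where $m<l\le L-m$. The window contains the complete runs of $\boldsymbol a_j$ for $j>l$ and of $\boldsymbol b_j$ for $j<l$, together with parts of the runs of $\boldsymbol a_l$ and $\boldsymbol b_l$. Multiply the inputs and targets of each run of $\boldsymbol a_j$ by $s_j$. This does not change the fitted linear function, and it makes the Gram matrix deterministic.

We may therefore compute $\mathbb E\tilde Y(i)$ by replacing each target with its mean. By exchangeability within a run, this mean is $\mu=\sigma\sqrt{2/(\pi r)}$ in the $\boldsymbol a$-runs. It is zero in the $\boldsymbol b$-runs.

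Expand the resulting coefficient vector, multiplied by $\sqrt{g_0/r}$, as

$$\sum_{j\ge l}\omega^a_js_j\boldsymbol a_j+\sum_{j\le l}\omega^b_j\boldsymbol b_j .$$

Let $\hat U$ be the corner of $U$ with rows $\le l$ and columns $\ge l$. All its entries are positive. The normal equations are

$$\omega^a=D_a(\mu\mathbf 1-\hat U^\top\omega^b),\qquad\omega^b=-D_b\hat U\omega^a .$$

Here $D_a$ and $D_b$ are diagonal. A run with $t$ samples in the window has the entry $g_0t/(r+g_0t)\in[0,k]$, which equals $k$ for a complete run. Hence

$$\mathbb E\tilde Y(i)=\omega_l^b+(\hat U\omega^a)_l=\big(1-(D_b)_{ll}\big)\,\mu\,\Big[\hat U\sum_{t\ge0}(D_a\hat U^\top D_b\hat U)^tD_a\mathbf 1\Big]_l .$$

The series converges because its ratio has norm at most $k^2$, and all its terms are nonnegative. We obtain a lower bound by keeping only the complete runs of $\boldsymbol a_{l+j}$ and $\boldsymbol b_{l-j}$ for $1\le j\le m$. On these indices, $k\hat U$ is the matrix $H$ of Lemma 5, and its row $l$ is $h^\top$. Thus

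$$\mathbb E\tilde Y(i)\ge(1-k)\,\mu\,h^\top(I-H^2)^{-1}\mathbf 1\ge c\,\sigma r^{-1/2}L^{\alpha/2}.$$

It follows that $\mathbb E\tilde Y^2(i)\ge c\,\sigma^2N^{1+\alpha}/n$ at no fewer than $Lr/2\ge n/4$ times in each period of length $3n$. Averaging over the phase proves (11). □

## References

[1] P. Yee and S. Haykin, "A dynamic regularized radial basis function network for nonlinear, nonstationary time series prediction," *IEEE Trans. Signal Processing*, vol. 47, pp. 2503–2521, 1999.

[2] S. Van Vaerenbergh, J. Vía, and I. Santamaría, "A sliding-window kernel RLS algorithm and its application to nonlinear channel identification," in *Proc. ICASSP*, 2006.

[3] S. Haykin, *Adaptive Filter Theory*, 3rd ed. Prentice-Hall, 1996.

[4] I. Steinwart, D. Hush, and C. Scovel, "Learning from dependent observations," *J. Multivariate Anal.*, vol. 100, pp. 175–194, 2009.

[5] I. Ziemann and S. Tu, "Learning with little mixing," in *Proc. NeurIPS*, 2022.

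[6] T. Brock and T. Nagler, "Fast rates for nonstationary weighted risk minimization," arXiv:2602.05742, 2026.

[7] O. Kachaiev, S. Villa, and L. Rosasco, "Learning ergodic dynamical systems from a finite trajectory," arXiv:2607.22399, 2026.

[8] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[9] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NIPS*, 2011.

[10] S. R. Chowdhury and A. Gopalan, "On kernelized multi-armed bandits," in *Proc. ICML*, 2017.

[11] S. Vakili, J. Scarlett, and T. Javidi, "Open problem: Tight online confidence intervals for RKHS elements," in *Proc. COLT*, 2021.

[12] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," in *Proc. COLT*, 2023.

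[13] H. Hu and D. Simchi-Levi, "Tight sequential confidence intervals for online kernel regression," arXiv:2611.19772, 2026.

[14] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," *Theoret. Comput. Sci.*, vol. 473, pp. 157–178, 2013.

[15] A. Jacobsen and A. Cutkosky, "Online linear regression in dynamic environments via discounting," in *Proc. ICML*, 2024.

[16] D. B. Rokhlin and G. A. Karapetyants, "Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation," arXiv:2604.25021, 2026.

[17] P. Zhao and L. Zhang, "Non-stationary linear bandits revisited," arXiv:2103.05324, 2021.

[18] S. Denisov, "The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$," arXiv:1611.00267, 2016.

[19] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.

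[20] S. Vakili, K. Khezeli, and V. Picheny, "On information gain and regret bounds in Gaussian process bandits," in *Proc. AISTATS*, 2021.

[21] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, pp. 1040–1053, 1982.

[22] S. Nickell, "Biases in dynamic models with fixed effects," *Econometrica*, vol. 49, pp. 1417–1426, 1981.

[23] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surveys*, vol. 2, pp. 107–144, 2005.

[24] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. Amer. Math. Soc., 1970.

[25] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, pp. 208–233, 1975.

[26] M. Rosenblum, "On the Hilbert matrix, I," *Proc. Amer. Math. Soc.*, vol. 9, pp. 137–140, 1958.
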